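# A Learning Rule for VC Classes with Nearly Constant Information per Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning rule generalizes if it has few outputs on the halves of a double sample, or more generally if its output says little about which half was used. The latter is measured by conditional mutual information (CMI). For a class of VC dimension $d$ and $l$ examples, counting outputs gives CMI $O(d\log l)$. The main result of this paper replaces the logarithm by the square of the iterated logarithm. Every such class has a randomized, improper rule which fits all realizable samples and has CMI $O(d(1+\log^*(l/d))^2)$ on every double sample. The rule combines a slowly growing number of members of the class, and need not be computationally efficient. A second result shows that no fixed number of members gives a bound free of $l$. For every $k$ there is a class of VC dimension $O(\log k)$ on which no rule that outputs a vote of $k$ members keeps both its CMI and its expected number of training errors bounded.

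**Keywords:** generalization ability, VC dimension, conditional mutual information, stability, voting classifiers

## 1. Introduction

Let $\mathcal Z=\mathcal X\times\{-1,+1\}$, and let $\mathcal F$ be a nonempty class of classifiers $f:\mathcal X\to\{-1,+1\}$. A learning rule $L$ maps a sample of $l$ examples to a classifier, possibly at random. It is *proper* if its outputs lie in $\mathcal F$. A sample or a distribution is *realizable* if some member of $\mathcal F$ makes no errors on it. The rule is *consistent* if it makes no training errors on realizable samples. As usual, $R$ and $R_{\rm emp}$ denote the true and empirical error rates of the output. Logarithms are natural unless a base is shown.

Gat (2001) showed that $R-R_{\rm emp}$ is controlled by a property of the rule alone: the largest number $c(l)$ of classifiers it produces from the halves of $2l$ given examples. For a consistent rule this count cannot improve on the classical one. If each of $l$ points appears in the double sample with both labels, every pattern of $\mathcal F$ on those points needs its own output. Thus $\log c(l)\ge d\log(l/d)$ for some classes of VC dimension $d$.

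One may still hope that most halves give very few outputs. Arrange the double sample in pairs, $\tilde z=(z_{i,0},z_{i,1})_{i\le l}$. Let $U$ be uniform on $\{0,1\}^l$, and let $\tilde z_U=(z_{i,U_i})_{i\le l}$. Following Steinke and Zakynthinou (2020a), define

$$\mathrm{CMI}(L)=\sup_{\tilde z} I\big(U;L(\tilde z_U)\big).$$

Define $\mathrm{CMI}_P(L)$ by averaging over $2l$ independent draws from $P$ in place of the supremum. For a deterministic rule the mutual information is the entropy of the output, so $\mathrm{CMI}(L)\le\log c(l)$. Steinke and Zakynthinou proved that every rule satisfies

$$\mathbf E R\le 2\,\mathbf E R_{\rm emp}+3\,\mathrm{CMI}_P(L)/l. \tag{1}$$

By counting, they obtained a consistent proper rule with CMI $O(d\log l)$. They conjectured that CMI $O(d)$ is attainable with training error $O(d/l)$ on realizable samples (Steinke & Zakynthinou, 2020b). Haghifam et al. (2021) refuted this for proper rules. For unrestricted rules, $O(d\log l)$ remains the best general bound linear in $d$ that I know of in the literature.

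Section 2 reduces the factor $\log l$ to $(1+\log^*(l/d))^2$. Here $\log^*x$ is the number of logarithms needed to bring $x$ down to at most 1. Section 3 extends the refutation from proper rules to votes of any fixed size.

The rules constructed below have finitely many possible outputs on each sample, so statements about fixed samples need no measurability assumption. Averages over $P$ require the rule to be measurable, which is automatic when $\mathcal X$ is countable.

## 2. The main result

For nonnegative, finitely supported functions $p,q$, write

$$D(p,q)=\sum_x\big(\sqrt{p(x)}-\sqrt{q(x)}\big)^2 .$$

Then $\sqrt D$ is a metric and $D(p,q)\le\|p-q\|_1$. For random variables, $D$ refers to their distributions, and it does not increase when the same map is applied to both. Let $z^{-i}$ be the sample $z$ with its $i$th example deleted.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $d,l\ge1$, let $\mathcal F$ have VC dimension at most $d$, and put*

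$$B=Cd\,\big(1+\log^*(l/d)\big)^2 .$$

*There is a randomized rule $L$, not necessarily proper, defined on samples of length at most $l$, such that:*

*(a) on every realizable sample, $R_{\rm emp}=0$ with probability one;*

*(b) for every $z\in\mathcal Z^l$, realizable or not, $\sum_{i=1}^l D\big(L(z),L(z^{-i})\big)\le B/4$;*

*(c) $\mathrm{CMI}(L)\le B$.*

The rule is built from random draws, each costing $O(d)$ in (b). A draw returns a member of $\mathcal F$ which is accurate on a set of examples and also on a given subset. The bound on its errors in the subset does not involve the size of the larger set, and this is what allows iteration.

Two facts about a set of patterns $T\subseteq\{-1,+1\}^m$ of VC dimension at most $d$ will be used. The first follows from Sauer's lemma (Sauer, 1972):

$$\log|T|\le d\,\lambda(m/d),\qquad \lambda(u)=1+\log(1+u). \tag{2}$$

For the second, call two patterns *neighbors* if they differ in exactly one coordinate. There are at most $d|T|$ neighboring pairs in $T$ (Haussler et al., 1994). Given weights $w\ge0$, apply this to $\{\tau:w(\tau)>t\}$ and integrate over $t>0$ to obtain

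$$\sum_{\{\tau,\tau'\}\text{ neighbors}}\min\{w(\tau),w(\tau')\}\le d\sum_{\tau\in T}w(\tau). \tag{3}$$

Fix a well-ordering of $\mathcal F$. For a set $V$ of indices of the sample, let $\mathcal F_V$ consist of the first representative of each pattern $(f(x_i))_{i\in V}$.

**Definition 1.** Let $K\subseteq V$, $O=V\setminus K$ and $a\ge b\ge1$. Put

$$\beta=1/a,\qquad \gamma=1/b,\qquad \theta=b/a.$$

Let $m_K(f)$ and $m_O(f)$ count the errors of $f$ on $K$ and on $O$. Divide $\mathcal F_V$ into *groups* according to the pattern on $K$. For a group $\tau$ and $f\in\tau$, set

$$S_\tau=\sum_{f'\in\tau}e^{-\beta m_O(f')},\qquad w(f)=e^{-\gamma m_K(f)-\beta m_O(f)}\,S_\tau^{\theta-1}.$$

Let $W=\sum_f w(f)$ and $N=W+(1-\sqrt W)_+^2$. The *draw with parameters* $(V,K,a,b)$ returns $f$ with probability $w(f)/N$. With the remaining probability it returns a stop symbol $\bot$. By convention, $m_K(\bot)=m_O(\bot)=0$.

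The total weight of a group is $w(\tau)=e^{-\gamma m_K(\tau)}S_\tau^\theta$. The exponent $\theta$ prevents a group from being chosen merely because it has many members. Note also that $N\ge\max\{W,1/2\}$.

**Lemma 1.** *On a realizable sample the draw never returns $\bot$. On every sample its distribution $Q$ satisfies*

$$\frac{\mathbf E m_K}{b}+\frac{b\,\mathbf E m_O}{a^2}\le\log|\mathcal F_K|+\frac ba\log|\mathcal F_V|+1 \tag{4}$$

*and*

$$\sum_{i\in V}D(Q,Q^{-i})\le 312\,d+32\left(\frac{\mathbf E m_K}{b^2}+\frac{\mathbf E m_O}{a^2}\right), \tag{5}$$

*where $Q^{-i}$ is the draw with parameters $(V\setminus\{i\},K\setminus\{i\},a,b)$.*

**Proof:** If the sample is realizable, some $f\in\mathcal F_V$ has no errors on $V$. Its group has weight at least 1. Hence $W\ge1$, and $\bot$ has probability zero.

For (4), let $q=w/W$ be the distribution given that the draw does not stop. For $f\in\tau$,

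$$\gamma m_K(f)+\theta\beta m_O(f)=-\log q(\tau)-\theta\log q(f\mid\tau)-\log W.$$

The $q$-expectation of the right side is at most $\log|\mathcal F_K|+\theta\log|\mathcal F_V|-\log W$. Multiply by $W/N\le\min\{1,2W\}$. Since $2W\log(1/W)\le1$, this gives (4).

For (5), delete example $i$ in two steps. First stop counting errors at $i$, both in the exponent and in $S_\tau$, while keeping the representatives and the groups. Call the resulting weights $\tilde w_i$. Then remove $i$ from the patterns, which gives the weights $w^{-i}$ used by $Q^{-i}$.

*First step.* Let $\mu_i$ be the $w$-weight of the classifiers which err at $i$. If $i\in K$, their weights are multiplied by $e^\gamma$ and nothing else changes. Thus

$$D(w,\tilde w_i)=(e^{\gamma/2}-1)^2\mu_i\le\gamma^2\mu_i .$$

If $i\in O$, fix a group, and let $\pi$ be the fraction of its weight which errs at $i$. In this group

$$\frac{\tilde w_i(f)}{w(f)}=e^{\beta\mathbf 1(f\text{ errs at }i)}\big(1+(e^\beta-1)\pi\big)^{\theta-1}.$$

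The ratio lies in $[1,e^\beta]$ if $f$ errs, and in $[e^{-2\beta\pi},1]$ otherwise. Its square root differs from 1 by at most $\beta$ in the first case and at most $\beta\pi$ in the second. Summing over the groups gives $D(w,\tilde w_i)\le2\beta^2\mu_i$.

In both cases $\tilde w_i\le e\,w$ pointwise. Altogether,

$$\sum_{i\in V}D(w,\tilde w_i)\le2\sum_f w(f)\big(\gamma^2m_K(f)+\beta^2m_O(f)\big). \tag{6}$$

*Second step, for $i\in O$.* Whenever two representatives have patterns differing only at $i$, the later one is dropped. The two lie in the same group and have equal $\tilde w_i$-weights. The dropped weight is therefore at most $e$ times the smaller of their $w$-weights.

Suppose a fraction $\delta$ of the $\tilde w_i$-weight of a group $\tau$ is dropped. The surviving weights are multiplied by $(1-\delta)^{\theta-1}\ge1$. Their total increase is

$$\tilde w_i(\tau)\big((1-\delta)^\theta-(1-\delta)\big)\le\delta\,\tilde w_i(\tau).$$

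So $\|\tilde w_i-w^{-i}\|_1$ is at most twice the dropped weight. By (3), applied to the patterns on $V$,

$$\sum_{i\in O}\|\tilde w_i-w^{-i}\|_1\le2e\,dW. \tag{7}$$

*Second step, for $i\in K$.* Groups $\tau,\tau'$ whose patterns differ only at $i$ merge, and the other groups are unaffected. Write $S=S_\tau$ and $S'=S_{\tau'}$, named so that $S\ge S'$. Let $c$ be the value of $e^{-\gamma m_{K\setminus\{i\}}}$ on both groups.

The merged group has one member for each pattern on $O$ occurring in either group. Its sum $S_*$ therefore satisfies $S\le S_*\le S+S'$. A member of $\tau$ can be dropped only if its pattern on $O$ also occurs in $\tau'$, so such members contribute at most $S'$ to $S$. On the surviving members of $\tau$,

$$w^{-i}=c\,e^{-\beta m_O}S_*^{\theta-1}\le\tilde w_i .$$

Hence $\min\{\tilde w_i,w^{-i}\}$ has total weight at least $cS_*^{\theta-1}(S-S')$ on the two groups. Their contribution to $\|\tilde w_i-w^{-i}\|_1$ is at most

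$$
\begin{aligned}
c\big(S^\theta+S'^{\,\theta}+S_*^\theta-2S_*^{\theta-1}(S-S')\big)
&\le cS'^{\,\theta}+2cS_*^{\theta-1}(S_*-S+S')\\
&\le5cS'^{\,\theta}\\
&\le5e\min\{w(\tau),w(\tau')\}.
\end{aligned}
$$

By (3), applied this time to the patterns on $K$,

$$\sum_{i\in K}\|\tilde w_i-w^{-i}\|_1\le5e\,dW. \tag{8}$$

*Normalization.* The triangle inequality and (6)–(8) give

$$\sum_{i\in V}D(w,w^{-i})\le39\,dW+4\sum_f w(f)\big(\gamma^2m_K(f)+\beta^2m_O(f)\big).$$

The vector $\sqrt Q$ equals $\psi/\|\psi\|_2$, where $\psi=\big(\sqrt w,(1-\|\sqrt w\|_2)_+\big)$ and $\|\psi\|_2^2=N$. The corresponding vector $\psi'$ for $Q^{-i}$ satisfies $\|\psi-\psi'\|_2^2\le2D(w,w^{-i})$. The distance between the two normalized vectors is at most $2\|\psi-\psi'\|_2/\|\psi\|_2$. Thus $D(Q,Q^{-i})\le8D(w,w^{-i})/N$, and (5) follows. □

The next lemma adds up the costs of adaptive draws. It is a form of an inequality of Jayram (2009), and I include a proof for completeness.

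**Lemma 2.** *Let $p$ and $q$ be the distributions of sequences of length $m$ generated by finitely supported conditional distributions $p_j(\cdot\mid\text{past})$ and $q_j(\cdot\mid\text{past})$. Then*

$$D(p,q)\le30\sum_{j=1}^m\mathbf E_p\,D\big(p_j(\cdot\mid\text{past}),q_j(\cdot\mid\text{past})\big).$$

**Proof:** Let $\sigma$ be the first time at which the $q$-probability of the current prefix exceeds four times its $p$-probability, with $\sigma=\infty$ if this never happens. Let $q'$ use $q_j$ for $j\le\sigma$ and $p_j$ afterwards. Let $A_j$ be the sum of $\sqrt{pq'}$ over prefixes of length $j$. Then

$$A_{j-1}-A_j=\frac12\sum_{\text{past}:\ \sigma\ge j}\sqrt{p(\text{past})q(\text{past})}\;D(p_j,q_j)\le\mathbf E_pD(p_j,q_j).$$

Hence $D(p,q')=2(1-A_m)\le2\sum_j\mathbf E_pD(p_j,q_j)$.

On sequences with $\sigma<\infty$ one has $q'\ge4p$, so $q'(\sigma<\infty)\le4D(p,q')$. On all other sequences $q'=q$. It follows that $D(q,q')\le8D(p,q')$. The triangle inequality finishes the proof, since $2(1+\sqrt8)^2<30$. □

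To describe the rule, define

$$a_1=24,\qquad a_{j+1}=e^{a_j/4},\qquad N_j=a_{j+1}^3\quad(j\ge0).$$

For $j\ge1$ these numbers satisfy

$$a_j\ge6j,\qquad \lambda(N_j)\le2+\tfrac34a_j\le a_j,\qquad a_{j+1}/8\ge e^{a_j/8}. \tag{9}$$

Let $r\ge0$ be the least integer with $dN_r\ge l$. The last inequality in (9) gives $r\le\log^*(l/d)$. The same $r$ is used on samples shorter than $l$.

- **Initialization:** Let $V$ contain all the indices of the sample.
- **Phases:** For $p=r,r-1,\dots,1$, do the following.
  - Set $K\leftarrow V$.
  - For $j=p,p-1,\dots,1$, draw $f_{p,j}$ with parameters $(V,K,a_p,a_j)$, and remove from $K$ the examples which it classifies correctly.
  - Remove from $V$ the examples on which $f_{p,p},\dots,f_{p,1}$ all agree.
- **Vote:** Let $g(x)$ be the common prediction of the earliest phase whose classifiers all agree at $x$. If there is no such phase, let $g(x)=+1$.
- **Correction:** Output $g$ with its value reversed on the set $\{x_i:g(x_i)\ne y_i\}$.

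If a draw returns $\bot$, the rule stops at once and outputs the constant $+1$.

**Proof of Theorem 1:** On a realizable sample no draw stops, and equal points have equal labels. The correction therefore gives (a).

For (b), fix any sample $z$ of length $l$. After a stop, regard all sets as empty, all error counts as zero, and all later draws as $\bot$. I claim that just before $f_{p,j}$ is drawn,

$$\mathbf E|V|\le dN_p,\qquad \mathbf E|K|\le dN_j. \tag{10}$$

This holds at the first draw. Suppose it holds at $(p,j)$. By (2), the concavity of $\lambda$ and (9),

$$\mathbf E\log|\mathcal F_V|\le da_p,\qquad \mathbf E\log|\mathcal F_K|\le da_j.$$

Averaged over the past, the right side of (4) is thus at most $2da_j+1\le3da_j$. Consequently

$$\mathbf E m_K\le3da_j^2,\qquad \mathbf E m_O\le3da_p^2. \tag{11}$$

The updated $K$ has size $m_K$, and $3da_j^2\le dN_{j-1}$. An example remains in $V$ after phase $p$ only if one of the $p$ classifiers of that phase errs on it. The expected number of such examples is at most $6p\,da_p^2\le dN_{p-1}$. This proves (10) by induction.

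Every training error of $g$ lies in the final $K$ of some phase or in the final $V$. The expected number of these errors is therefore at most $(r+1)dN_0$.

Now compare the runs on $z$ and $z^{-i}$. Record each run as its sequence of draws, followed by the set of corrected points. The output is a function of this record.

Given the past draws, membership of an example in $V$ and $K$ depends only on that example. So the two conditional distributions of the next draw are equal if $i\notin V$, and are the distributions $Q,Q^{-i}$ of Lemma 1 otherwise. By (5) and (11), the sum over $i$ of their $D$-distances has expectation at most $504\,d$.

Given all the draws, the corrected sets can differ only if $g$ errs on example $i$. In that case their $D$-distance is at most 2. Applying Lemma 2 for each $i$, with expectations taken over the run on $z$, gives

$$\sum_iD\big(L(z),L(z^{-i})\big)\le30\left(504\,d\,\frac{r(r+1)}2+2(r+1)dN_0\right).$$

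This proves (b) for a suitable $C$.

For (c), fix $\tilde z$ and let $f=L(\tilde z_U)$. Since the bits of $U$ are independent,

$$I(U;f)=\sum_iI(U_i;f,U_{<i})\le\sum_iI(U_i;f\mid U_{-i}).$$

Fix $U_{-i}$. Let $p_0,p_1$ be the output distributions for the two values of $U_i$, and let $p_*$ be the output distribution when example $i$ is deleted. Bounding relative entropy by the chi-square divergence, the information about $U_i$ is at most

$$\sum_x\frac{(p_0(x)-p_1(x))^2}{2(p_0(x)+p_1(x))}\le D(p_0,p_1)\le2D(p_0,p_*)+2D(p_1,p_*).$$

Averaging and summing over $i$ gives

$$I(U;f)\le4\,\mathbf E_U\sum_iD\big(L(\tilde z_U),L(\tilde z_U^{-i})\big)\le B.\qquad\square$$

Several ingredients of the proof have precedents. First representatives in a well-ordering were used by Steinke and Zakynthinou (2020a). For $\theta=1$ the weights are those of the exponential mechanism (McSherry & Talwar, 2007). Training on errors and disagreements goes back to Schapire (1990) and Simon (2015). The new ingredient is Lemma 1, in which (3) pays for the data dependence of both the representatives and the groups.

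The passage from single examples to CMI follows Haghifam et al. (2021), who used it to show that a stable compression scheme of size $k$ has CMI $O(k)$ under realizable distributions. That route does not give $O(d)$ in general, because stable schemes of size $O(d)$ need not exist ("Refuting the RTD," 2026). Hanneke and Wang (2026) treat the information complexity of VC learning for the *evaluated* CMI, a smaller quantity which sees only the losses on the double sample. Theorem 1 bounds the information in the entire classifier.

Stopping the rule early gives a bound free of $l$. Let $\mathrm{Log}^{(k)}$ denote the $k$-fold iterate of $\max\{1,\log x\}$.

**Corollary 1.** *In the setting of Theorem 1, for every $k\ge1$ there is a randomized rule with CMI $O(k^2d)$ whose expected training error on every realizable sample of length $l$ is*

$$O\Big(\frac{kd}{l}\,\mathrm{Log}^{(k)}(l/d)\Big).$$

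*Its output is a Boolean combination of $O(k^2)$ members of $\mathcal F$. The implied constants are absolute.*

**Proof:** Let $q=\max\{r-k-2,0\}$. Make only the draws with $p\ge j>q$, and omit the correction. There are $O(k^2)$ draws, which gives the CMI bound as before. The expected number of training errors is at most $(k+3)dN_q$.

If $q=0$, this is $O(kd)$. If $q\ge1$, then $a_{q+1}\ge e^6$, and so $N_q\le a_{q+2}/8$. By (9) and the minimality of $r$,

$$a_{q+2}/8\le\mathrm{Log}^{(k)}(a_r/8)\le\mathrm{Log}^{(k)}(N_{r-1})\le\mathrm{Log}^{(k)}(l/d).\qquad\square$$

Theorem 1 also yields a count of outputs in the manner of Gat (2001), provided some halves are discarded. The conversion uses the exponential clocks of Li and El Gamal (2018).

**Corollary 2.** *The rule of Theorem 1 can be run from a random seed, independent of the data, so that the following holds. For every $\tilde z$ and $0<\delta<1$ there is a list of at most $e^{(B+1)/\delta}$ classifiers, determined by $\tilde z$, $\delta$ and the seed, which contains $L(\tilde z_U)$ with probability at least $1-\delta$ over $U$ and the seed.*

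**Proof:** Give each classifier $f$ an independent standard exponential variable $\xi_f$. On a sample with output distribution $Q$, output the minimizer of $\xi_f/Q(f)$. The minimizer has distribution $Q$. The minimum $T$ is standard exponential and independent of the minimizer.

Let $\bar Q$ be the average of $Q$ over $U$, and rank its finite support by increasing $\xi_f/\bar Q(f)$. Given $U$, $T$ and the output $f$, every other $\xi_{f'}$ equals $TQ(f')$ plus a standard exponential variable. So $f'$ precedes $f$ with probability at most $\bar Q(f')TQ(f)/\bar Q(f)$. Two applications of Jensen's inequality give

$$\mathbf E\log\mathrm{rank}(f)\le\mathbf E\log\Big(1+\frac{Q(f)}{\bar Q(f)}\Big)=I(U;f)+\mathbf E\log\Big(1+\frac{\bar Q(f)}{Q(f)}\Big)\le B+\log2.$$

Markov's inequality completes the proof. □

## 3. The voting setup

The obstruction found by Haghifam et al. (2021) is statistical: on some classes no proper rule has expected error $O(d/l)$. It disappears for a majority of three members of the class (Aden-Ali et al., 2024). One might therefore expect a vote of fixed size to remove the remaining factor in Corollary 1. This section shows that it cannot.

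**Definition 2.** A rule is a *$k$-voting rule* for $\mathcal F$ if each of its outputs has the form $\phi(f_1(x),\dots,f_k(x))$, where $f_1,\dots,f_k\in\mathcal F$ and $\phi:\{-1,+1\}^k\to\{-1,+1\}$ satisfies $\phi(+1,\dots,+1)=+1$. Both $\phi$ and the voters may depend on the sample and on internal randomness.

Proper rules, weighted majorities with positive weights, and the rules of Corollary 1 are all voting rules.

**Theorem 2.** *For every $k\ge1$ there is a class $\mathcal F$ on a countable domain, of VC dimension at most $2\log_2k+6$, with the following property. For every $r\ge1$ there is an $l_0$ such that, if $l\ge l_0$, every $k$-voting rule $L$ on $l$ examples satisfies*

$$\mathrm{CMI}_P(L)+l\,\mathbf ER_{\rm emp}\ge r/12$$

*for some realizable distribution $P$.*

The class has many levels. At each level the voters must locate a point inside a family of nested intervals, and doing so identifies a training example. All intervals below are sets of integers.

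**Definition 3.** A *ladder* of size $M$ in $\{0,\dots,n\}$ is a sequence of integers

$$0\le c_0<y_1<c_1<y_2<\dots<y_{2M}<c_{2M}\le n.$$

Its *intervals* are $(y_i,y_{2M+1-i}]$ for $1\le i\le M$, and its *cells* are $(c_{b-1},c_b]$ for $1\le b\le 2M$. The *zone* of the $i$th interval is the union of the cells numbered $i$ and $2M+1-i$.

The intervals have a common point. The zones are disjoint, and together they cover all the intervals. The next lemma adapts the Ramsey arguments for thresholds of Alon et al. (2019) and Livni and Moran (2020).

**Lemma 3.** *For all positive integers $k,m,M$ and all $\epsilon>0$, there are an $n$ and a random ladder of size $M$ in $\{0,\dots,n\}$ with the following property. Let $G$ map sequences of at most $m$ intervals to sets of at most $k$ integers, and let $0\le s\le m$. Draw $s$ intervals of the ladder independently and uniformly, and apply $G$ to them. The probability that the result meets the zone of an interval which was not drawn is at most $\epsilon$.*

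**Proof:** Only integers in $\{1,\dots,n\}$ matter, so there are finitely many maps and finitely many ladders. Consider the game whose payoff is the sum over $s$ of the stated probabilities. By the minimax theorem, it suffices to find, for every randomized $G$, a ladder for which the probability is at most $\epsilon/(m+1)$ on each fixed sequence of at most $m$ of its intervals.

Put $\eta=\epsilon/(4M(m+1))$ and $T=\lceil k/\eta\rceil$. For a sequence $\sigma$ of at most $m$ nonempty intervals and a further nonempty interval $J$, let

$$p(\sigma,J)=\mathbf P\big(G(\sigma)\cap J\ne\emptyset\big).$$

Color each subset of $\{0,\dots,n\}$ of size at most $2m+2$ by the table of values $\lfloor p(\sigma,J)/\eta\rfloor$. The table ranges over all $(\sigma,J)$ having that set of endpoints, and is indexed by the relative positions of the endpoints.

The number of colors does not depend on $n$ or $G$. So, for sufficiently large $n$, Ramsey's theorem gives integers $h_0<\dots<h_{4TM}$ whose subsets of each of these sizes are monochromatic. For endpoints among these integers, $p(\sigma,J)$ is determined to within $\eta$ by the order and equality relations among the endpoints.

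Take $c_b=h_{2Tb}$ and $y_b=h_{2Tb-T}$. Let $\sigma$ be a sequence of intervals of this ladder which does not have $y_b$ as an endpoint. The cell $(c_{b-1},c_b]$ splits into $2T$ intervals of the form $(h_{t-1},h_t]$. Each of them has the same order relations to $\sigma$ as the whole cell. Since $|G(\sigma)|\le k$, one of them is met with probability at most $k/(2T)\le\eta$. The whole cell is therefore met with probability at most $2\eta$. Summing over at most $2M$ cells gives $\epsilon/(m+1)$. □

**Proof of Theorem 2:**

*The class.* Write $[n]=\{1,\dots,n\}$. Suppose $n_1,\dots,n_{j-1}$ have been defined. Let $\mathcal A_j$ be the family of nonempty subsets of $[n_1]\times\dots\times[n_{j-1}]$ of size at most $k$, and let $\alpha_j=|\mathcal A_j|$. In particular, $\alpha_1=1$. Let $n_j$ be given by Lemma 3 with

$$m=100\alpha_j,\qquad M=100\alpha_j^2,\qquad \epsilon=0.01.$$

The points of *level* $j$ are the tuples $(j,A,u,v)$ with $A\in\mathcal A_j$ and $0\le u\le v\le n_j$. There is one further point $*$. For each sequence $t\in\prod_j[n_j]$ which is eventually equal to 1, the class contains a classifier $f_t$, defined by $f_t(*)=-1$ and

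$$f_t(j,A,u,v)=+1\iff(t_1,\dots,t_{j-1})\in A\ \text{ and }\ t_j\notin(u,v].$$

Suppose $s$ points are shattered, and let $(j,A,u,v)$ be one of highest level among them. A classifier which is positive there has one of at most $k$ prefixes $(t_1,\dots,t_{j-1})$. The prefix determines its values at lower levels. Given the prefix, varying $t_j$ produces at most $2s+1$ patterns at level $j$. Hence

$$2^{s-1}\le k(2s+1)\le4k\,2^{s/2},$$

and so $s\le2\log_2k+6$.

*The distribution.* Let $l\ge l_0=\alpha_1+\dots+\alpha_r$. For each $j\le r$, independently choose a ladder as in Lemma 3. Given the ladders, define $P$ as follows. Each pair $(j,A)$ with $j\le r$ and $A\in\mathcal A_j$ has mass $1/l$, spread uniformly over the points $(j,A,u,v)$ for which $(u,v]$ is an interval of ladder $j$. The remaining mass is placed on $*$. All labels are $-1$. Choosing each $t_j$ in the common part of the intervals of ladder $j$ shows that $P$ is realizable.

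*What the output reveals.* Let $f=\phi(f_1,\dots,f_k)$ be an output. Say that $f$ *loses* level $j$ if, for some $A$, it is positive at $(j,A,u,v)$ for every interval $(u,v]$ of ladder $j$. Each lost level contributes at least $1/l$ to $R$, so at most $lR$ levels are lost. Define

$$G_j(f)=\{t\in[n_j]:\ f(j,A,u,t)\ne f(j,A,u,t-1)\text{ for some }A\text{ and some }u<t\}.$$

This set is determined by the function $f$. Each of its elements is the $j$th coordinate of a voter, so $|G_j(f)|\le k$.

Let $A^*\in\mathcal A_j$ be the set of prefixes of the voters. All the voters are positive at $(j,A^*,u,u)$, and hence so is $f$. If level $j$ is not lost, then $f(j,A^*,u,v)=-1$ for some ladder interval $(u,v]$. In that case $G_j(f)$ meets $(u,v]$, and therefore meets a zone.

*Guessing the training examples.* Given the ladders, the double sample and $f$, make at most one guess at each level $j\le r$. Take the least element of $G_j(f)$ which lies in a zone, and the interval to which that zone belongs. Guess that the first level-$j$ example of the double sample having this interval was used for training. If there is no such element or example, make no guess.

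A correct guess is made unless level $j$ is lost or one of the following events occurs.

1. More than $100\alpha_j$ training examples have level $j$. By Markov's inequality, this has probability at most $0.01$.
2. At most $100\alpha_j$ training examples have level $j$, and $G_j(f)$ meets the zone of an interval absent from them. Condition on the levels and sets $A$ of the training examples, on the training examples of other levels, and on the internal randomness of $L$. Then $G_j(f)$ is a fixed function of the level-$j$ intervals, and the distribution of ladder $j$ is unchanged. Lemma 3 bounds the probability by $0.01$.
3. A training example and an unused example of level $j$ have the same interval. This has probability at most $l^2(\alpha_j/l)^2/M=0.01$.

Let $Y$ be the number of correct guesses. Averaging also over the ladders,

$$\mathbf EY\ge0.97\,r-l\,\mathbf ER .$$

Now fix the ladders and the double sample. The guesses name at most $r$ distinct positions. If $U$ were independent of $f$, the expectation of $e^Y$ would be at most $((1+e)/2)^r\le e^{0.63r}$. This remains true when both members of a pair are named, since $e\le((1+e)/2)^2$. The variational inequality

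$$\mathrm{KL}(p\,\|\,q)\ge\mathbf E_pY-\log\mathbf E_qe^Y$$

then gives $I(U;f)\ge\mathbf EY-0.63\,r$, with the expectation conditional on the ladders and the double sample. After averaging, some choice of ladders satisfies

$$\mathrm{CMI}_P(L)+l\,\mathbf ER\ge r/3.$$

By (1), $4\,\mathrm{CMI}_P(L)+2l\,\mathbf ER_{\rm emp}\ge r/3$, which proves the theorem. □

*Example (majority of three).* For $k=3$ the class has VC dimension at most 9. On this class, every consistent rule which outputs a majority of three members has CMI tending to infinity with $l$, however the three are selected.

## 4. The remaining gap

Theorem 1 does not reach $O(d)$, and I do not know whether an unrestricted rule can always do so. Theorem 2 does not decide this, since the constant classifier $-1$ is perfect on the distributions used in its proof.

For votes of bounded size the two results nearly meet. With CMI $O(d)$, the training error on realizable samples can be brought within any fixed iterate of the logarithm of $d/l$ in the sense of Corollary 1. On some classes it cannot be brought within a constant factor of $d/l$.
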